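# Sharp Local Iteration Counts for the Trust-Region Gauss-Newton Method with and without Separation of the Linear Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of steps of the trust-region Gauss-Newton method on ill-conditioned separable least squares problems is determined up to constant factors. We assume an affine covariant Lipschitz condition, suitable scaling and a small starting residual. The number of steps needed to pass along a curved valley then grows like the power $2/3$ of its curvature, and variable projection removes the part of the curvature in the range of the basis matrix.

Consider a generic cluster of $l$ exponentials of width $\delta$, noise of size $\sigma\le\rho_o\delta^{2l-1}$ in a generic direction, and a start at the true parameters. The count is of order $1+(\sigma/\delta^{4l-3})^{2/3}$ without separation and $1+(\sigma/\delta^{3l-2})^{2/3}$ with it. At the upper end of this noise range, separation takes the square root of the number of steps.

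**Key words:** exponential fitting, nonlinear least squares estimation, trust-region Gauss-Newton method, variable projection method, iteration complexity

**AMS Subject Classifications:** 65H10, 65K05, 65D10

## 1 Introduction

Decay curves and spectra are usually described by linear combinations of functions which depend nonlinearly on further parameters. Fitting such a model to $m$ measurements leads to

$$\min\tfrac12\|H(a,x)\|^2,\qquad H(a,x):=z(x)-\Phi(x)a,\qquad a\in R^l,\ x\in R^n. \tag{1}$$

Norms are Euclidean or spectral. The variable projection method of Golub and Pereyra [6] eliminates $a$ and iterates on $x$ alone. Kaufman [10] simplified its Jacobian.

Böckmann [4] ran the trust-region Gauss-Newton method on both forms of the problem. Separation usually saved iteration steps, for instance 3 and 4 steps against 11 and 15. The survey [7] asserts that a given method always converges faster on the reduced problem. The classical theory does not explain this, since Ruhe and Wedin [15] proved that the asymptotic rates are essentially the same. Later work shows that the reduced problem is better conditioned, cf. Sjöberg, Viberg [16] and Michelena, Ferreira Da Costa, Picheral [11], or compares the methods experimentally, cf. Hong, Zach, Fitzgibbon [8]. We know of no earlier theorem which determines how many steps are saved.

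We answer this question for starting values with a small residual $\rho$. Normalize $H$ so that the smallest singular value of its Jacobian is of order one. Under the assumptions of Section 3, the number of steps is of exact order

$$1+(L\rho)^{2/3}. \tag{2}$$

Without separation, $L$ is the size of the second derivative of $H$. With separation, it is the size of the component of this derivative orthogonal to the range of $\Phi$. Hence on this class of problems separation never loses more than a constant factor. Section 5 evaluates both quantities for clustered exponentials and peaks, which gives the square-root law. It also shows that a further change of variables makes the number of steps bounded.

Slow progress in curved valleys is a familiar phenomenon. Transtrum, Machta and Sethna [17] relate it to the parameter-effects curvature of Bates and Watts [3], and Jarre [9] proved a lower bound for descent methods on a specially constructed function. Under ordinary Lipschitz conditions, Nesterov's bound [13] for a modified Gauss-Newton method is linear in the quantity corresponding to $L\rho$; see [18] for recent complexity results. Our Lipschitz condition is of the affine covariant type of Deuflhard and Heindl [5]. The scale $\delta^{2l-1}$ and the description of a cluster by its moments are known from super-resolution, cf. [1], [2].

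## 2 The Step with and without Separation

Let $\Phi(x)$ have full column rank and put

$$P:=\Phi\Phi^+,\qquad Q:=I-P,\qquad a^*(x):=\Phi(x)^+z(x),\qquad G(x):=Q(x)z(x).$$

Let $A$ be either the Jacobian $DG$ or Kaufman's matrix $Q\,DG$. Fix an invertible scaling matrix $S$ with $\|S\|\le1$. The trial step $d$ for the radius $\Delta>0$ solves

$$\min\{\|G(x)+A(x)d\|:\ \|Sd\|\le\Delta\}, \tag{3}$$

cf. Moré [12]. Its predicted and actual reductions are

$$\mathrm{pred}:=\tfrac12\|G(x)\|^2-\tfrac12\|G(x)+A(x)d\|^2,\qquad \mathrm{ared}:=\tfrac12\|G(x)\|^2-\tfrac12\|G(x+d)\|^2.$$

*The vector $a$ is allowed to be empty.* Then $P=0$, $Q=I$ and $G=H$. The method without separation is obtained by counting all parameters as nonlinear, so one analysis covers both methods.

It is useful to view (3) in the space of all parameters, as in [8] and [15]. Write $w=(a,x)$ and $J:=DH$. A vector $s=(\alpha,d)$ is called *horizontal* at $w$ if $\Phi^TJs=0$. Each $d$ has exactly one horizontal lift $s$. Define the positive semidefinite matrix $M$ by

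$$s^TMs=|s|_S^2:=\|Sd\|^2 .$$

Now let $w=(a^*(x),x)$, so that $H(w)=G(x)$. The chain rule gives $Q\,DG\,d=Js$ for the horizontal lift $s$ of $d$. Differentiating $PG=0$ gives $P\,DG\,d=-(DP\,d)G$. Therefore

$$\|G+Ad\|^2=\|H+Js\|^2+s^TBs,$$

where $s^TBs:=\|(DP\,d)G\|^2$ if $A=DG$, and $B:=0$ for Kaufman's matrix.

For given $d$, the horizontal lift minimizes the right-hand side with respect to $\alpha$. So the lifted trial step minimizes it over all $s$ with $|s|_S\le\Delta$. Consequently there is a multiplier $\lambda\ge0$ with

$$(J^TJ+B+\lambda M)s=-J^TH,\qquad \mathrm{pred}=\tfrac12\|Js\|^2+\tfrac12s^TBs+\lambda|s|_S^2. \tag{4}$$

## 3 Preliminaries

Let $K,L\ge1$, and let $H$ be twice continuously differentiable on the closed ball $U$ with centre $\bar w$ and radius $1/(2K^2)$. One should think of $K$ as moderate and of $L$ as arbitrarily large. Put

$$e(w,s):=H(w+s)-H(w)-J(w)s .$$

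**Assumption 3.1** *For all $w=(a,x)\in U$, $w'\in U$ and all vectors $s,t$ the following conditions hold.*

i) $\|s\|\le K\|J(w)s\|$.

ii) *$D^2H(w')[s,t]=J(w)p+q$ for some $p,q$ with $\|p\|,\|q\|\le K\|s\|\|t\|$.*

iii) *$\|\Phi(x)^+J(w)\|\le K$ and $\|DP(x)\|\le K$.*

iv) $\|Q(x)D^2H(w')[s,s]\|\le KL\|s\|^2$.

v) *$\|s\|^2\le K^2\big(|s|_S^2+L^{-1}\|J(w)s\|^2\big)$ if $s$ is horizontal at $w$.*

No upper bound on $\|J\|$ is required. Condition i) implies $\|J^+\|,\|\Phi^+\|\le K$. Condition iii) is void without separation. Condition v) admits badly scaled trust regions; for $S=I$ it follows from iii), with $2K$ in place of $K$.

The next assumption is needed only for lower bounds. It says that $H$ is curved in the directions in which $J$ is small.

**Assumption 3.2** *There is a $\Gamma\ge1$ with the following property. If $w,w+s\in U$ and $s=(\alpha,d)=s'+s''$ with $\|s'\|\le\|s\|/K$ and $\|J(w)s''\|\le\Gamma\|s\|$, then*

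$$\|Q(x+d)\,e(w,s)\|\ge L\|s\|^2/K .$$

In Sections 3 and 4 we always suppose that Assumption 3.1 holds and that

$$\|H(\bar w)\|\le\rho,\qquad 0<\rho\le\rho_o .$$

The sufficiently small number $\rho_o\le1$ and the positive constants $c,C$ depend only on $K$, on the number of parameters and on the constants $\eta_1,\eta_2,\gamma_1,\gamma_2$ of Algorithm 4.1. They do not depend on $L$, $\Gamma$ or $\rho$. The level sets are

$$W:=\{w\in U:\|H(w)\|\le\rho\},\qquad W_o:=\{(a,x)\in W: a=a^*(x)\}.$$

For $\zeta\in R^m$ let $\langle\zeta\rangle:=\|\zeta\|+\min_{w\in U}\|J(w)^T\zeta\|$. Integrating ii) along a segment in $U$ gives

$$|\zeta^Te(w,s)|\le\tfrac K2\langle\zeta\rangle\|s\|^2,\qquad |\zeta^T(J(w+s)-J(w))t|\le K\langle\zeta\rangle\|s\|\|t\|. \tag{5}$$

Take $\zeta=(J^+)^Tb$ or $\zeta=(\Phi^+)^Tb$ with $\|b\|=1$. Then $\langle\zeta\rangle\le2K$ by i) and iii). So for every $(a',x')=w'\in U$,

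$$\|J(w')^+e(w,s)\|\le K^2\|s\|^2,\qquad \|\Phi(x')^+e(w,s)\|\le K^2\|s\|^2. \tag{6}$$

Finally, i) and v) give, for horizontal $t$ and $\nu\ge0$,

$$(1+\min(\nu,L))\|t\|^2\le2K^2\big(\|Jt\|^2+\nu|t|_S^2\big). \tag{7}$$

**Lemma 3.1** *Every $w=(a,x)\in W$ satisfies $\|w-\bar w\|\le4K\rho$ and $(a^*(x),x)\in W_o$. The set $W$ contains exactly one stationary point $\hat w=(\hat a,\hat x)$ of $\|H\|^2$, and it minimizes $\|H\|$ on $U$. With*

$$E(w):=\big(\|H(w)\|^2-\|H(\hat w)\|^2\big)^{1/2},\qquad g(w):=\|J(w)J(w)^+H(w)\|$$

*we have on $W$*

$$\|w-\hat w\|\le CE(w),\qquad E(w)\le2g(w). \tag{8}$$

**Proof:** Let $w,w+t\in U$ and $\|t\|\le1/(2K^2)$. Apply $J(w)^+$ to the definition of $e(w,t)$. By (6),

$$\|t\|\le2K\|H(w+t)-H(w)\|. \tag{9}$$

This proves the first assertion. The second follows from $\|a^*(x)-a\|=\|\Phi^+H\|\le K\rho$.

A minimizer $\hat w$ of $\|H\|$ on $U$ lies in $W$, hence in the interior of $U$. So $\hat H:=H(\hat w)$ satisfies $J(\hat w)^T\hat H=0$ and $\langle\hat H\rangle\le\rho$. For $w\in W$ and $t:=w-\hat w$, (5) and (9) give

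$$E^2=\|H-\hat H\|^2+2\hat H^Te(\hat w,t)\ge\big(\tfrac1{4K^2}-K\rho\big)\|t\|^2 .$$

This is the first part of (8). Next put $\zeta:=H-JJ^+H$ at $w$. Then $\langle\zeta\rangle\le\rho$ and

$$\|\hat H\|^2\ge2\zeta^T\hat H-\|\zeta\|^2=\|\zeta\|^2+2\zeta^Te(w,-t).$$

Since $\|H\|^2=\|\zeta\|^2+g^2$, we get $E^2\le g^2+K\rho\|t\|^2\le g^2+C\rho E^2$. This proves (8). At a stationary point $g=0$, so (8) also gives uniqueness. □

The next lemma is the source of the exponent $2/3$. Up to a small relative error, the linearization error enters the actual reduction only through its square.

**Lemma 3.2** *Let $w\in W_o$, and let $s=(\alpha,d)$ be the lifted trial step for any radius. Put $x':=x+d$ and $w':=(a^*(x'),x')$. Then $w+s,w'\in U$ and*

$$\|s\|\le K\rho,\qquad(1+\min(\lambda,L))\|s\|^2\le C\,\mathrm{pred},\qquad\|w'-w-s\|\le C\rho\|s\|, \tag{10}$$

$$\Big|\,\mathrm{ared}-\mathrm{pred}+\tfrac12\|Q(x')e(w,s)\|^2\Big|\le C\rho\,\mathrm{pred}. \tag{11}$$

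**Proof:** The first two inequalities in (10) follow from (4), i), (7) and $\mathrm{pred}\le\rho^2/2$. In particular $w+s\in U$.

Let $r:=H+Js$ and $e:=e(w,s)$, and let primes on $\Phi,P,Q$ denote values at $x'$. We have $\|r\|\le\rho$ and $Pr=0$, so $\|P'r\|\le K\rho\|s\|$ by iii). Moreover

$$w'-w-s=(\Phi'^+(r+e),\,0).$$

With (6) this gives the last inequality in (10), and hence $w'\in U$.

Since $G(x')=Q'(r+e)$,

$$\mathrm{ared}-\mathrm{pred}+\tfrac12\|Q'e\|^2=\tfrac12\|P'r\|^2+\tfrac12s^TBs-r^TQ'e .$$

Because $\|B\|\le K^2\rho^2$, the first two terms are at most $C\rho^2\,\mathrm{pred}$. If $\lambda>L$, then iv) and (10) give

$$|r^TQ'e|\le\rho KL\|s\|^2\le C\rho\,\mathrm{pred}.$$

If $\lambda\le L$, put $t:=(\Phi'^+e,0)$. Since $\Phi^Tr=0$,

$$r^TQ'e=r^Te+r^T(J(w+s)-J(w))t .$$

By (4), $J^Tr=-(B+\lambda M)s$, so $\langle r\rangle\le C\rho(1+\lambda)$. Now (5), (6) and (10) yield $|r^TQ'e|\le C\rho(1+\lambda)\|s\|^2\le C\rho\,\mathrm{pred}$. □

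For the lower bound we must exclude that the iterates avoid the curvature by zigzagging. To this end we follow the Levenberg-Marquardt steps for all damping parameters at once. For $w\in W_o$ and $\nu\ge0$ define

$$Z_\nu:=J^TJ+\nu M,\qquad p_\nu(w):=-Z_\nu^{-1}J^TH .$$

If the $a$-component of a vector $b$ vanishes, then $Z_\nu^{-1}b$ is horizontal. In particular $p_\nu(w)$ is horizontal. For $p=Z_\nu^{-1}J^T\zeta$ we have $\|Jp\|^2+\nu|p|_S^2=\zeta^TJp$, and hence

$$\|Jp\|^2+\nu|p|_S^2\le\|\zeta\|^2. \tag{12}$$

**Lemma 3.3** *In the situation of Lemma 3.2 let $\mathrm{ared}\ge0$, so that $w'\in W_o$. Then for $0\le\nu\le L$, with $J$ and $Z_\nu$ taken at $w$,*

$$\big|p_\nu(w')-p_\nu(w)+Z_\nu^{-1}J^TJs\big|_S\le C\rho^{1/2}(1+\nu)^{-1/4}\|s\|. \tag{13}$$

**Proof:** Put $t:=w'-w$, so that $\|t\|\le2\|s\|$. The $x$-component of $t-s$ vanishes. Hence $Z_\nu^{-1}J^TJ(t-s)=t-s$, and we may replace $s$ by $t$ on the left of (13). Call the resulting vector $f$.

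Let $H',J',p'$ be the values of $H,J,p_\nu$ at $w'$, and put $r':=H'+J'p'$. Then $J'^Tr'=-\nu Mp'$ and $\|r'\|\le\rho$. By (7) and (12),

$$\|p'\|\le C\rho(1+\nu)^{-1/2},\qquad\langle r'\rangle\le C\rho(1+\nu)^{1/2}.$$

With $e:=e(w,t)$ we have

$$Z_\nu f=J^T(H+Jt+Jp')-J'^Tr'=-J^Te-J^T(J'-J)p'-(J'-J)^Tr' .$$

Let $b$ be a unit vector with zero $a$-component. Put $q:=Z_\nu^{-1}b$ and $\zeta:=Jq$. The vector $q$ is horizontal and $q^TZ_\nu q\le\|q\|$. Thus (7) gives

$$\|q\|\le C(1+\nu)^{-1},\qquad\|\zeta\|\le C(1+\nu)^{-1/2}.$$

From $J^T\zeta=b-\nu Mq$ we also get $\langle\zeta\rangle\le C$. Now

$$b^Tf=-\zeta^Te-\zeta^T(J'-J)p'-r'^T(J'-J)q .$$

By (5), the last two terms are at most $C\rho(1+\nu)^{-1/2}\|s\|$ in modulus, and $|\zeta^Te|\le C\|s\|^2$. As $\zeta$ is orthogonal to the range of $\Phi$, we also have

$$|\zeta^Te|=|\zeta^T(H'-H-Js)|\le2\rho\|\zeta\| .$$

The geometric mean of these two bounds is at most $C\rho^{1/2}(1+\nu)^{-1/4}\|s\|$. So the $x$-component of $f$ obeys the bound in (13), and $\|S\|\le1$ completes the proof. □

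## 4 Algorithm: Statement and Number of Steps

We consider the algorithm of [4] with the regularization and discretization parameters set to zero.

**Algorithm 4.1**

step 0 Given are $x^0$, $\Delta_o>0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. Set $k:=0$, $\Delta:=\Delta_o$.

step 1 If $A(x^k)^TG(x^k)=0$ then stop; all later iterates are taken to equal $x^k$.

step 2 Solve (3) at $x^k$ and compute pred and ared.

step 3 If $\mathrm{ared}<\eta_1\mathrm{pred}$ then $\Delta:=\gamma_1\Delta$, goto step 2.

step 4 Set $x^{k+1}:=x^k+d$. If $\mathrm{ared}>\eta_2\mathrm{pred}$ then $\Delta:=\gamma_2\Delta$. Set $k:=k+1$, goto step 1.

We write $w^k:=(a^*(x^k),x^k)$.

**Theorem 4.1** *Let Assumption 3.1 hold, let $\|H(\bar w)\|\le\rho\le\rho_o$ and $w^0\in W_o$. Then Algorithm 4.1 is well defined and its iterates remain in $W_o$. For $0<\tau\le1$ we have $\|w^k-\hat w\|\le\tau\rho$ whenever*

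$$k\ge C\Big((L\rho)^{2/3}+\log\frac2\tau+\log^+\frac\rho{\Delta_o}\Big). \tag{14}$$

**Proof:** Accepted iterates lie in $W_o$ by Lemma 3.2. Consider a trial at a point $w\ne\hat w$.

The vector $p_0=-J^+H$ satisfies $\|Jp_0\|=g$ and $\|p_0\|\le Kg$. So $\theta p_0$ is feasible for $\theta:=\min(1,\Delta/(Kg))$. Using $\|B\|\le K^2\rho^2$ and (8), we obtain

$$\mathrm{pred}\ge\tfrac14\theta g^2\ge cE\min(E,\Delta). \tag{15}$$

Suppose that $\mathrm{ared}\le\eta_2\mathrm{pred}$. Then (11), iv), v) and (4) give

$$c\,\mathrm{pred}^{1/2}\le\|Q(x')e(w,s)\|\le KL\|s\|^2\le C(L\Delta^2+\mathrm{pred}).$$

The last term can be absorbed on the left, since $\mathrm{pred}^{1/2}\le\rho$. Hence $\mathrm{pred}\le CL^2\Delta^4$. By (15) this forces

$$\Delta\ge R(E):=\min\big(E,\ c(E/L^2)^{1/3}\big).$$

Thus a trial with $\Delta<R(E)$ is accepted and enlarges the radius. In particular the inner cycle is finite.

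The numbers $E_k:=E(w^k)\le\rho$ are nonincreasing, and so are the $R(E_k)$. Once the inequality $\Delta\ge\gamma_1R(E_k)$ holds, it therefore persists. Until then the radius is multiplied by $\gamma_2$ in each step. This phase lasts at most $1+C\log^+(\rho/\Delta_o)$ steps.

Afterwards (15) gives $E_k^2-E_{k+1}^2\ge cE_kR(E_k)$, and so

$$E_k-E_{k+1}\ge cE_k\min\big(1,(LE_k)^{-2/3}\big).$$

While $LE_k\ge1$, concavity yields $(LE_k)^{2/3}-(LE_{k+1})^{2/3}\ge c$. This can happen at most $C(L\rho)^{2/3}$ times. When $LE_k<1$, we have $E_{k+1}\le(1-c)E_k$. The assertion follows from (8). □

Rejected trials add little to this count. As long as $\|w^k-\hat w\|>\tau\rho$, a rejected radius is at least $R(c\tau\rho)$. So $N$ such steps contain at most $C\big(N+\log^+(\Delta_o/R(c\tau\rho))\big)$ rejections.

**Theorem 4.2** *Let in addition Assumption 3.2 hold. Let $x^0,x^1,\dots$ be generated by steps (3) with arbitrarily chosen radii, each satisfying $\mathrm{ared}\ge\eta_1\mathrm{pred}$. Then for all $N$*

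$$\|x^N-x^0\|\le C\rho\Big(\frac1\Gamma+\frac{N^{1/2}}{(L\rho)^{1/3}}\Big). \tag{16}$$

**Proof:** Put $\vartheta:=N(L\rho)^{-2/3}$. By Lemma 3.1 we may suppose $\vartheta\le1$. The acceptance test gives

$$\sum_k\mathrm{pred}_k\le\rho^2/(2\eta_1). \tag{17}$$

We use the potential

$$\Psi(w):=\int_{\Gamma^2/8}^{L}|p_\nu(w)|_S\,\frac{d\nu}\nu,$$

which is taken to be zero if $L\le\Gamma^2/8$. By (12), $|p_\nu|_S\le\rho\nu^{-1/2}$. Hence $0\le\Psi\le C\rho/\Gamma$ on $W_o$.

Consider a step $s\neq0$ from $w$ to $w'$ with multiplier $\lambda$, and put $s^\circ:=p_\lambda(w)$. By (4), $Z_\lambda(s^\circ-s)=Bs$. Multiplying by $s^\circ-s$ and using i), we get

$$\|J(s^\circ-s)\|+\|s^\circ-s\|\le C\rho^2\|s\|. \tag{18}$$

Choose a basis $q_1,\dots,q_n$ of the horizontal space at $w$ which is orthonormal for $|\cdot|_S$ and for which the $Jq_j$ are orthogonal. Put $h_j:=\|Jq_j\|^2$ and write $s^\circ=\sum_j\theta_jq_j$. Then

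$$p_\nu(w)=\sum_j\frac{h_j+\lambda}{h_j+\nu}\theta_jq_j,\qquad \tilde p_\nu:=p_\nu(w)-Z_\nu^{-1}J^TJs^\circ=\sum_j\frac{\lambda}{h_j+\nu}\theta_jq_j. \tag{19}$$

By (12), (13) and (18), we have $|p_\nu(w')-\tilde p_\nu|_S\le C\rho^{1/2}\nu^{-1/4}\|s\|$ for $1/8\le\nu\le L$. Therefore

$$\Psi(w')\le\Psi(w)-\int_{\Gamma^2/8}^L\big(|p_\nu(w)|_S-|\tilde p_\nu|_S\big)\frac{d\nu}\nu+C\rho^{1/2}\|s\|. \tag{20}$$

The integrand is nonnegative by (19). Now put

$$\beta:=\frac1{8nK^4},\qquad s':=\sum_{h_j>\Gamma^2/4}\theta_jq_j,\qquad s'':=s-s'.$$

By (18), $\|Js''\|\le\frac\Gamma2|s^\circ|_S+C\rho^2\|s\|\le\Gamma\|s\|$. We divide the first $N$ steps into three cases, and let $T_i$ be the sum of $\|s\|$ over the steps in Case $i$.

Case 1: $\mathrm{pred}\ge\beta L\|s\|^2$. By (17) and the Cauchy-Schwarz inequality,

$$T_1\le C\rho(N/L)^{1/2}\le C\rho\,\vartheta^{1/2}.$$

Case 2: $\mathrm{pred}<\beta L\|s\|^2$ and $\|s'\|\le\|s\|/K$. Assumption 3.2 applies. Together with (11) and $\mathrm{ared}\ge0$ it gives $L^2\|s\|^4\le C\,\mathrm{pred}$. By (17) and Hölder's inequality,

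$$T_2\le CN^{3/4}(\rho/L)^{1/2}=C\rho\,\vartheta^{3/4}.$$

Case 3: $\mathrm{pred}<\beta L\|s\|^2$ and $\|s'\|>\|s\|/K$. By (18), i) and (4),

$$\|Js'\|^2\le\|Js^\circ\|^2\le2\|Js\|^2<4\beta L\|s\|^2. \tag{21}$$

Condition v), applied to $s'$, now gives $|s'|_S^2\ge\|s\|^2/(2K^4)$. So there is an index $i$ with $h_i>\Gamma^2/4$ and $\theta_i^2\ge4\beta\|s\|^2$. By (21), $h_i<L$. Hence $[h_i/2,h_i]$ lies in the range of integration. For $\nu$ in this interval, (19) gives

$$|p_\nu(w)|_S^2-|\tilde p_\nu|_S^2\ge\theta_i^2\,\frac{h_i+2\lambda}{4h_i},\qquad |p_\nu(w)|_S\le\frac{h_i+2\lambda}{h_i}\,|s^\circ|_S .$$

The integrand in (20) is thus at least $\theta_i^2/(8|s^\circ|_S)\ge c\|s\|$ on this interval, and the integral is at least $c\|s\|$.

Summing (20) over all $N$ steps, we obtain

$$cT_3\le C\rho/\Gamma+C\rho^{1/2}(T_1+T_2+T_3).$$

For small $\rho_o$ it follows that $T_1+T_2+T_3\le C\rho(\Gamma^{-1}+\vartheta^{1/2})$. This implies (16). □

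The two theorems together give (2).

**Corollary 4.1** *Let the assumptions of Theorems 4.1 and 4.2 hold. Suppose that $0<\tau\le1$, $\Delta_o\ge\rho$, $\Gamma\ge C/\tau$ and $\|x^0-\hat x\|\ge2\tau\rho$. Then the first index $N$ at which Algorithm 4.1 reaches $\|x^N-\hat x\|\le\tau\rho$ satisfies*

$$c\tau^2\big(1+(L\rho)^{2/3}\big)\le N\le C\big((L\rho)^{2/3}+\log(2/\tau)\big).$$

*The same holds if both distances are measured on a fixed subvector of $x$.*

**Proof:** The upper bound is (14). For the lower bound use $N\ge1$, and insert $\|x^N-x^0\|\ge\tau\rho$ into (16). □

**Corollary 4.2** *Suppose that problem (1), treated without separation and started at $(a^0,x^0)$, satisfies the hypotheses of Corollary 4.1, with distances measured on the nonlinear parameters. Suppose also that $\Phi$ satisfies iii). Then the method with separation, started at $x^0$ with $S=I$, needs at most $C\tau^{-2}\log(2/\tau)$ times as many steps.*

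**Proof:** Conditions i) and ii) are the same for both forms. Condition iv) is inherited because $\|Q\|\le1$, and v) follows from iii) after doubling $K$. By Lemma 3.1, $(a^*(x^0),x^0)\in W_o$. So Theorem 4.1 applies with the same $L$. □

## 5 Application to Clustered Exponentials and Peaks

Let $n=l\ge2$, let $z(x)=y$ be the data vector, and let

$$\Phi(x)=[\varphi(x_1),\dots,\varphi(x_l)].$$

The function $\varphi$ takes values in $R^m$ and is smooth near a point $x_c$. We assume that

$$\varphi(x_c),\ \varphi'(x_c),\ \dots,\ \varphi^{(2l-1)}(x_c)\quad\text{are linearly independent.} \tag{22}$$

This holds for any $m\ge2l$ distinct sample points $t_i$ if the components of $\varphi$ are $e^{xt_i}$, Gaussian peaks of a known common width centred at $x$, or $1/(t_i+x)$. In each case (22) reduces to the rank of a Vandermonde matrix.

Fix amplitudes $\bar a_j\ne0$ and distinct numbers $\xi_j$. The true parameters are $\bar a$ and $\bar x_j:=x_c+\delta\xi_j$, and the exact data are $\bar y:=\Phi(\bar x)\bar a$. Write $\omega_u(\theta):=\prod_j(\theta-u_j)$ and $\omega:=\omega_\xi$, and put

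$$\kappa_p:=\sum_{j=1}^l\frac{\omega''(\xi_j)}{\bar a_j\,\omega'(\xi_j)^p}.$$

The cluster is called *generic* if $\kappa_4\kappa_5\ne0$. For every $\xi$ this holds for almost all $\bar a$, since $\omega''(\max_j\xi_j)\ne0$.

We compare three ways of applying Algorithm 4.1, each with the ordinary Euclidean trust region.

- Method I iterates on $(a,x)$, without separation.
- Method II iterates on $x$, with $A=DG$ or with Kaufman's matrix.
- Method III treats $G$ as a function of the $l$ lower coefficients of the polynomial $\omega_x$, with the exact Jacobian. For exponentials such coordinates go back to Prony, cf. Osborne [14].

**Theorem 5.1** *Fix $\varphi$ and $x_c$ with (22), as well as $\bar a$, $\xi$, $\tau\in(0,1]$ and the constants $\Delta_o,\eta_i,\gamma_i$. There are $\delta_o,\rho_o,c,C>0$ with the following property. Let $0<\delta\le\delta_o$, $0<\sigma\le\rho_o\delta^{2l-1}$ and $\|y-\bar y\|\le\sigma$. Let the start satisfy*

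$$\|a^0-\bar a\|\le\rho_o,\qquad\|x^0-\bar x\|\le\rho_o\delta,\qquad\|y-\Phi(x^0)a^0\|\le\sigma .$$

i) *The iterates $x^k$ of all three methods converge to the same local least squares solution $\hat x$. Let $N_{\rm I},N_{\rm II},N_{\rm III}$ be the first indices with $\|x^k-\hat x\|\le\tau\sigma\delta^{2-2l}$. Then*

$$N_{\rm I}\le C\Big(1+\Big(\frac\sigma{\delta^{4l-3}}\Big)^{2/3}\Big),\qquad N_{\rm II}\le C\Big(1+\Big(\frac\sigma{\delta^{3l-2}}\Big)^{2/3}\Big),\qquad N_{\rm III}\le C .$$

ii) *If the cluster is generic and $\|x^0-\hat x\|\ge2\tau\sigma\delta^{2-2l}$, then*

$$N_{\rm I}\ge c\Big(1+\Big(\frac\sigma{\delta^{4l-3}}\Big)^{2/3}\Big),\qquad N_{\rm II}\ge c\Big(1+\Big(\frac\sigma{\delta^{3l-2}}\Big)^{2/3}\Big).$$

*These lower bounds hold for every choice of the radii, provided the test in step 3 is retained.*

**Proof:** The iterates are unchanged if the residual is multiplied by a constant. They are also unchanged by an affine substitution for the variables being iterated, provided the trust region is transformed accordingly. Put

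$$x_j=x_c+\delta u_j,\qquad w=(a,u),\qquad\bar w=(\bar a,\xi),\qquad\rho=\sigma\delta^{1-2l},$$

$$\psi(\theta):=\varphi(x_c+\delta\theta),\qquad H(w):=\delta^{1-2l}\Big(y-\sum_ja_j\psi(u_j)\Big).$$

Then $\|H(\bar w)\|\le\rho$. Method I has $S=\mathrm{diag}(I,\delta I)$. Method II has $S=I$ and initial radius $\Delta_o/\delta$. All estimates below are uniform on a fixed small ball about $\bar w$. We choose $K$ large first, and then $\delta_o$ and $\rho_o$ small.

*Conditions i) and ii).* For $k=0,\dots,2l-1$ put

$$\mu_k(w):=\sum_ja_ju_j^k,\qquad Y:=\big[\varphi^{(k)}(x_c)/k!\big]_k,\qquad\Lambda:=\mathrm{diag}(\delta^{k+1-2l}).$$

The matrix $Y$ has full column rank by (22). The matrix $D\mu(\bar w)$ is a confluent Vandermonde matrix with columns scaled by nonzero factors, so it is invertible. Since $\|\Lambda^{-1}\|=1$, Taylor's formula gives

$$J=-Y\Lambda D\mu+O(\delta)=-(Y+O(\delta))\Lambda D\mu,\qquad D^2H=-Y\Lambda D^2\mu+O(\delta). \tag{23}$$

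Consequently

$$\|Js\|\ge c\|\Lambda\,D\mu\,s\|, \tag{24}$$

which implies i). Condition ii) holds with $p=D\mu(w)^{-1}D^2\mu(w')[s,t]$.

*Condition iii) for method II.* The range of $\Phi(x)$ is spanned by the divided differences $\varphi[x_1,\dots,x_j]$, $j\le l$. They are smooth in $x$ and independent near $(x_c,\dots,x_c)$. So $P$ and $Q$ extend smoothly to that point, and $DP$ is bounded. Denote the value of $Q$ there by $Q_c$.

These divided differences are combinations of the $\psi(u_j)$ with coefficients $O(\delta^{1-l})$. Hence the matrix with columns $\psi(u_j)$ has a pseudoinverse of norm $O(\delta^{1-l})$. With the Lagrange polynomials $\ell_j$ for the nodes $u_j$ we have

$$\psi(\theta)=\sum_j\ell_j(\theta)\psi(u_j)+\delta^l\omega_u(\theta)\,\varphi[x_1,\dots,x_l,x_c+\delta\theta]. \tag{25}$$

Differentiation in $\theta$ shows that the pseudoinverse maps each $\psi'(u_j)$ to a bounded vector. This proves iii).

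*Condition iv).* For $s=(\alpha,d)$ and $w'=(a',u')$,

$$D^2H(w')[s,s]=-\delta^{1-2l}\sum_j\big(2\alpha_jd_j\psi'(u'_j)+a'_jd_j^2\psi''(u'_j)\big).$$

Put $f_c:=Q_c\varphi^{(l)}(x_c)/l!\ne0$. By (25), $Q\psi=\delta^l(\omega_uf_c+O(\delta))$, and this relation may be differentiated twice in $\theta$. Therefore

$$\delta^{2l-2}D^2H(w')[s,s]=-2\varphi'(x_c)\sum_j\alpha_jd_j+O(\delta\|s\|^2), \tag{26}$$

$$\delta^{l-1}Q(x)D^2H(w')[s,s]=-f_c\sum_j\big(2\alpha_jd_j\omega_u'(u'_j)+a'_jd_j^2\omega_u''(u'_j)\big)+O(\delta\|s\|^2). \tag{27}$$

So iv) holds with $L=\delta^{2-2l}$ for method I and with $L=\delta^{1-l}$ for method II.

*Condition v).* For method II it follows from iii). For method I use the rows $k=1,\dots,l$ in (24). Their weights are at least $\delta^{1-l}$, and the matrix $(ka_ju_j^{k-1})_{k,j}$ is invertible. Hence

$$\|d\|\le C\big(\|\alpha\|+\delta^{l-1}\|Js\|\big).$$

This gives v), since $\delta^{l-1}=L^{-1/2}$.

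*Assumption 3.2.* Let $v=(\alpha,d)$ be given by

$$\alpha_j=-\frac{\omega''(\xi_j)}{\omega'(\xi_j)^3},\qquad d_j=\frac1{\bar a_j\,\omega'(\xi_j)^2}. \tag{28}$$

Then $D\mu_k(\bar w)v$ is the sum of the residues of $\theta^k/\omega(\theta)^2$. It equals $0$ for $k<2l-1$ and $1$ for $k=2l-1$.

Take $\Gamma:=\delta^{-1/2}$, and let $s=s'+s''\ne0$ be as in Assumption 3.2. By (24), all components of $D\mu(w)s''$ except the last are $O(\delta^{1/2}\|s\|)$. Thus $s/\|s\|$ differs from $\pm v/\|v\|$ by $O(K^{-1}+\delta^{1/2})$.

At $w=w'=\bar w$ and $s=v$, the leading terms in (26) and (27) equal $2\kappa_5\varphi'(x_c)$ and $\kappa_4f_c$. For a generic cluster both are nonzero. So for either method the vector $L^{-1}\|s\|^{-2}QD^2H(w')[s,s]$ stays within $O(K^{-1}+\delta^{1/2})$ of a fixed nonzero vector, wherever in $U$ the factors $Q$ and $D^2H$ are evaluated. The integral form of $e(w,s)$ now gives Assumption 3.2 for large $K$.

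We have $L\rho=\sigma/\delta^{4l-3}$ for method I and $L\rho=\sigma/\delta^{3l-2}$ for method II. The stopping condition reads $\|u^k-\hat u\|\le\tau\rho$. Theorem 4.1 gives the upper bounds. Theorem 4.2 gives the lower bounds as in Corollary 4.1, since $\Gamma\to\infty$ as $\delta\to0$.

*Method III.* Apply $Q(x)$ to (25) at $\theta=\xi_j$. Then expand $\varphi[x_1,\dots,x_l,\bar x_j]$ by Newton's formula at the nodes $\bar x_1,\dots,\bar x_l$. This gives

$$\delta^{1-2l}G(x)=F(x)\chi+\delta^{1-2l}Q(x)(y-\bar y), \tag{29}$$

where, for $k=1,\dots,l$, the $k$-th column of $F(x)$ is $Q(x)\varphi[x_1,\dots,x_l,\bar x_1,\dots,\bar x_k]$ and

$$\chi_k:=\delta^{k-l}\sum_j\bar a_j\,\omega_u(\xi_j)\prod_{i<k}(\xi_j-\xi_i).$$

The matrix $F$ is smooth in $(x,\bar x)$. By (22) it has full column rank when all nodes equal $x_c$.

The equations for $\chi$ form an invertible triangular system in the values $\omega_u(\xi_j)$. So $\omega_u-\omega$, a polynomial of degree less than $l$, depends linearly on $\chi$, with bounds independent of $\delta$. This has two consequences.

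- The lower coefficients of $\omega_x$ are an invertible affine function of $\chi$, whose linear part $S$ has norm $O(\delta)$.
- On a fixed ball about $\chi=0$, the roots $u(\chi)$ are real, distinct and smooth, with uniformly bounded first and second derivatives.

As a function of $\chi$, the residual (29) therefore has Jacobian $F+O(\delta)$ and second derivative $O(\delta)$. Its norm at $\chi=0$ is at most $\rho$. It satisfies Assumption 3.1 with empty $a$ and $L=1$, where v) follows from i).

By (29), both $x^0$ and $\hat x$ have $\|\chi\|\le C\rho$ and lie in the level set. By Lemma 3.1, $\hat x$ corresponds to its only stationary point. Theorem 4.1 gives convergence to $\hat x$ and $N_{\rm III}\le C$. □

The hypothesis in ii) is satisfied even by a start at the true parameters.

**Corollary 5.1** *Let the cluster be generic, and let $\zeta^T$ be the last row of $Y^+$. Fix a unit vector $\epsilon$ with $\zeta^T\epsilon\ne0$. Let $y=\bar y+\sigma\epsilon$ and $(a^0,x^0)=(\bar a,\bar x)$. If $\tau$, and then $\delta_o$ and $\rho_o$, are small enough, all bounds of Theorem 5.1 hold. In particular, let $\sigma=\rho\,\delta^{2l-1}$ with fixed $\rho\in(0,\rho_o]$. Then as $\delta\to0$*

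$$N_{\rm I}\asymp\delta^{-4(l-1)/3},\qquad N_{\rm II}\asymp\delta^{-2(l-1)/3}\asymp N_{\rm I}^{1/2},\qquad N_{\rm III}\asymp1 .$$

**Proof:** Apply $J(\hat w)^+$ to the expansion of $H(\bar w)=\rho\epsilon$ about $\hat w$. By (6), (23) and the property of $v$ stated after (28),

$$\hat w-\bar w=-\rho J(\hat w)^+\epsilon+O(\rho^2)=\rho\big((\zeta^T\epsilon)\,v+O(\delta+\rho)\big).$$

The $u$-component of $v$ is nonzero. Hence $\|\bar x-\hat x\|\ge2\tau\rho\delta=2\tau\sigma\delta^{2-2l}$ for small $\tau,\delta,\rho$. □

**Table 5.1** Order of the Number of Steps in the Setting of Corollary 5.1

| | method I | method II | method III |
|---|---|---|---|
| curvature $L$ | $\delta^{-2(l-1)}$ | $\delta^{-(l-1)}$ | $1$ |
| largest order of $\sigma$ with a bounded count | $\delta^{4l-3}$ | $\delta^{3l-2}$ | whole range |
| count for $\sigma=\rho\,\delta^{2l-1}$ | $\delta^{-4(l-1)/3}$ | $\delta^{-2(l-1)/3}$ | $1$ |

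The lower bound for method I cannot be avoided by weighting $a$ against $x$ in the trust region. Let $S=\mathrm{diag}(b_1I,b_2I)$ with positive weights, which may depend on $\delta$, normalized by $\max(b_1,b_2)=1$. If $b_1=1$, the above proof of v) applies. If $b_2=1$, the rows $k=0,\dots,l-1$ in (24) give $\|\alpha\|\le C(\|d\|+\delta^l\|Js\|)$, and v) holds again.

These results are local. They concern starts which already fit the data to the noise level, and they do not cover the divergence from poor starts reported in [4], finite differences or a positive regularization parameter. The lower bounds measure the cost of the acceptance test on which global convergence rests, so they do not apply to undamped or nonmonotone iterations.
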